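\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}

\newcommand{\T}{^\top}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\TL}{T^{(\lambda)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Exact Contraction Modulus of the Emphatic TD Bellman Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{HTM15} proved that the projected Bellman operator of emphatic temporal differences, ETD($\lambda$), is a contraction, and \citet{HTMM16} extended the analysis to a general decay rate $\beta$ of the follow-on trace. We determine the worst-case modulus of this operator exactly, as a function of $\lambda$, $\beta$, the discount factor $\gamma$ and the policy mismatch. We do so for the emphatic norm and also for the best possible norm. The second modulus is strictly smaller than the known one for the original ETD($\lambda$), for every $\lambda\in(0,1)$. We also obtain the exact stability threshold, which corrects the published bound for $\beta<\gamma$, and the exact worst-case approximation factor. Finally, for $\beta\ge\gamma^2$, we show that the error of ETD in the behavior norm is at most the best achievable error in the emphatic norm, with the optimal constant $1$.
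\end{abstract}

\section{Introduction}
A basic task in Reinforcement Learning is \emph{policy evaluation}: estimating from samples the discounted return that a given policy collects from each state. When there are many states, the estimate is usually a linear combination of features, fitted by a \emph{temporal-difference} (TD) method. The limit of such a method is the fixed point of a projected Bellman operator. With \emph{on-policy} data this operator contracts, and its modulus controls the error of the limit \citep{TVR97}. With \emph{off-policy} data, collected by a behavior policy other than the target policy, TD can diverge \citep{Baird95}.

The \emph{emphatic TD} (ETD) algorithm of \citet{SMW16} restores stability by reweighting the states, and \citet{Yu15} proved its convergence. \citet{HTM15} showed that the reweighted operator contracts in the emphatic norm. Their modulus is $\sqrt{\gamma(1-\kappa)}$ for ETD($0$), where $\kappa$ measures how close the two policies are, and it is
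\begin{equation*}
\sqrt{\zeta},\qquad \zeta=\frac{\gamma(1-\lambda)}{1-\lambda\gamma},
\end{equation*}
for ETD($\lambda$). The work closest to ours is that of \citet{HTMM16}, who made the decay rate $\beta$ of the follow-on trace a free parameter. They obtained the modulus $\gamma\sqrt{(1-\kappa)/\beta}$ for $\lambda=0$, and stated moduli for $\lambda>0$ that do not involve $\kappa$.

In this paper we find the optimal constants for all $\lambda$ and $\beta$ and every level of off-policy mismatch. Theorem \ref{thm:norm} gives the modulus in the emphatic norm. Theorem \ref{thm:radius} lowers it by passing to another norm, and no further change of norm can improve the result. Theorems \ref{thm:error} and \ref{thm:behavior} bound the error of the fixed point in the emphatic norm and in the behavior norm. The latter addresses the question of \citet{HTM15} on the role of the norm in these bounds. A single family of examples shows that all four theorems are tight (Theorem \ref{thm:tight}).

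Among later works, \citet{White17} extended the contraction property to transition-based discounting, and \citet{LK26} used the one-step modulus $\gamma/\sqrt\beta$ to analyze fitted $Q$-evaluation over convex classes. Sharp error bounds for projected equations appear in \citet{YB10}, \citet{Scherrer10}, \citet{MPW20} and \citet{AJS23}. Those bounds are expressed through matrices built from the features and the dynamics, whereas ours depend on four scalars.

\section{Preliminaries}
Consider an MDP with a finite state space $S$ and discount factor $\gamma\in(0,1)$. The target policy $\pi$ induces a transition matrix $P$, a reward vector $R$ and a value function $V^\pi=(I-\gamma P)^{-1}R$. We approximate $V^\pi$ by $\Phi\T\theta$, where column $s$ of $\Phi$ is the feature vector $\phi(s)$. The data come from a behavior policy $\mu$ with stationary distribution $d_\mu$, which gives positive probability to every action that $\pi$ may take. Let $\rho_t$ be the importance ratio at time $t$, let $i$ be an interest function, and put $d(s)=i(s)d_\mu(s)$. We assume $d>0$.

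For a weight vector $c\ge0$, write $\ip{u}{v}_c=\sum_s c(s)u(s)v(s)$ and $\|v\|_c^2=\ip vv_c$. For $c>0$, let $\Pi_c$ be the corresponding orthogonal projection onto the feature space $\{\Phi\T\theta\}$.

For $\lambda\in[0,1)$ and $\beta\in(0,1)$, the ETD($\lambda,\beta$) algorithm is
\begin{align*}
\theta_{t+1}&=\theta_t+\alpha_t\,(R_{t+1}+\gamma\theta_t\T\phi_{t+1}-\theta_t\T\phi_t)\,e_t, &
e_t&=\rho_t(\gamma\lambda e_{t-1}+M_t\phi_t),\\
M_t&=\lambda i(s_t)+(1-\lambda)F_t, & F_t&=\beta\rho_{t-1}F_{t-1}+i(s_t).
\end{align*}
The original ETD($\lambda$) is the case $\beta=\gamma$. The emphatic weights are
\begin{equation}\label{eq:weights}
f\T=d\T(I-\beta P)^{-1},\qquad m=\lambda d+(1-\lambda)f,
\end{equation}
and the Bellman operator can be written as
\begin{equation}\label{eq:T}
\TL v=V^\pi+Q(v-V^\pi),\qquad Q=(1-\lambda)\gamma P(I-\lambda\gamma P)^{-1}.
\end{equation}
The matrix $Q$ has nonnegative entries. In steady state the mean update direction is $\Phi\,\mathrm{diag}(m)(\TL\Phi\T\theta-\Phi\T\theta)$ \citep{SMW16,HTMM16}. It vanishes when $\hat V=\Phi\T\theta$ solves
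\begin{equation*}
\hat V=\Pi_m\TL\hat V .
\end{equation*}

Following \citet{HTM15}, we measure mismatch by the ratio $d/f$. Let $\M_\kappa$ be the class of all problems (MDP, policies, interest and features) with $d\ge\kappa f$. A given problem belongs to $\M_\kappa$ for $\kappa=\min_s d(s)/f(s)>0$, and $\M_0$ contains every problem. Summing over states shows that $\kappa\le1-\beta$, with equality only if $d$ is stationary for $P$. For fixed $\kappa\in[0,1-\beta]$ define
\begin{equation*}
r=\gamma\sqrt{\frac{1-\kappa}{\beta}},\qquad a=\lambda r,\qquad b=(1-\lambda)r,\qquad h=1-\lambda+\lambda\kappa\in(0,1].
\end{equation*}
We also use four functions of $\xi\in[-1,1]$:
\begin{equation*}
H=\sqrt h\,(1-a\xi),\quad K=\sqrt h\,(1-r\xi),\quad B=b\sqrt{1-\xi^2},\quad L=b\sqrt{1-(1-h)\xi^2}.
\end{equation*}
They satisfy $H-K=\sqrt h\,b\xi$ and $L^2=B^2+(H-K)^2$. If $r<1$, then $H,K>0$.

\section{Results}
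All our upper bounds concern the lengths of $v$ and $Qv$ and the angle between them. We begin with a lemma that constrains these quantities through a single real parameter.

\begin{Lemma}\label{lem:main}
Take a problem in $\M_\kappa$ and a vector $v$ with $Qv\ne0$. After multiplying $v$ by a positive scalar, there are $\xi\in[-1,1]$ and Euclidean vectors $X,Y,\nu$, with $|\nu|=1$, such that $(X,Y)$ has the same Gram matrix as $(v,Qv)$ has in $\ip\cdot\cdot_m$, and
\begin{equation*}
\ip X\nu=H(\xi),\qquad \ip{X-Y}\nu=K(\xi),\qquad |Y|\le L(\xi).
\end{equation*}
\end{Lemma}

\begin{proof}
Let $y=Qv$ and $z=(1-\lambda)v+\lambda y$. By \eqref{eq:T}, $y=\gamma Pz$. Hence
\begin{equation}\label{eq:jensen}
\|y\|_f^2\overset{(a)}{\le}\gamma^2\sum_s(f\T P)(s)\,z(s)^2\overset{(b)}{=}\frac{\gamma^2}{\beta}\,\|z\|_{f-d}^2 ,
\end{equation}
where (a) is Jensen's inequality, applied as in \citet{HTM15}, and (b) uses $\beta f\T P=(f-d)\T$.

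Split $f=f_0+f_1$ into the nonnegative parts
\begin{equation*}
f_0=\frac{d-\kappa f}{1-\kappa},\qquad f_1=\frac{f-d}{1-\kappa}.
\end{equation*}
Then $d=f_0+\kappa f_1$ and $m=f_0+hf_1$, and \eqref{eq:jensen} reads $\|y\|_f\le r\|z\|_{f_1}$. Since $y\neq0$, we can scale $v$ so that $\|z\|_{f_1}=1-\lambda$, and then $\|y\|_f\le b$. With entrywise products, define three vectors in $\R^S\times\R^S$:
\begin{equation*}
X=\big(\sqrt{f_0}\,v,\ \sqrt{hf_1}\,v\big),\qquad Y=\big(\sqrt{f_0}\,y,\ \sqrt{hf_1}\,y\big),\qquad \nu=\frac{(0,\ \sqrt{f_1}\,z)}{1-\lambda}.
\end{equation*}
The Gram matrices agree and $|\nu|=1$. Define $\xi$ by $\ip yz_{f_1}=(1-\lambda)b\xi$. The Cauchy--Schwarz inequality gives $|\xi|\le1$. We have $\ip Y\nu=\sqrt h\,b\xi=H-K$, and $v=(z-\lambda y)/(1-\lambda)$ gives $\ip X\nu=\sqrt h(1-a\xi)=H$. Finally, since $\|y\|_{f_1}^2\ge b^2\xi^2$ and $h\le1$,
\begin{equation*}
|Y|^2-(H-K)^2=\|y\|_{f_0}^2+h\big(\|y\|_{f_1}^2-b^2\xi^2\big)\le\|y\|_f^2-b^2\xi^2\le B^2. \qedhere
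\end{equation*}
\end{proof}

The first consequence is the modulus in the emphatic norm.

\begin{Theorem}\label{thm:norm}
Suppose $r<1$, that is, $\beta>\gamma^2(1-\kappa)$. Let
\begin{equation*}
\omega=\begin{cases}
\gamma(1-\lambda)\sqrt{\dfrac{1-\kappa}{(1-\lambda+\lambda\kappa)(\beta-\lambda\gamma^2)}} & \text{if } r\le1-\kappa,\\[3ex]
\dfrac{(1-\lambda)r}{1-\lambda r} & \text{otherwise.}
\end{cases}
\end{equation*}
Then $\omega<1$. Every problem in $\M_\kappa$ satisfies $\|Q\|_m\le\omega$, and hence
\begin{equation*}
\|\Pi_m\TL v_1-\Pi_m\TL v_2\|_m\le\omega\,\|v_1-v_2\|_m,\qquad\forall v_1,v_2\in\R^S .
\end{equation*}
\end{Theorem}

\begin{proof}
Since $|X|\ge H$, Lemma \ref{lem:main} gives $\|Q\|_m\le\max_\xi L/H$. If $\lambda=0$, the ratio $L/H$ is constant and equals $r=\omega$. If $\lambda>0$, its derivative has the sign of
\begin{equation}\label{eq:sign}
a-(1-h)\xi=\lambda\big(r-(1-\kappa)\xi\big),
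\end{equation}
so the unique maximizer is $\xi^*=\min\{1,r/(1-\kappa)\}$. If $r>1-\kappa$, the maximum is $b/(1-a)=\omega$, which is below $1$ because $a+b=r$. If $r\le1-\kappa$, put $\tau=\gamma^2/\beta=r^2/(1-\kappa)\le r<1$. The squared maximum is
\begin{equation*}
\frac{b^2}{h(1-\lambda\tau)}=\frac{\tau(1-\lambda)}{1-\lambda\tau}\cdot\frac{(1-\lambda)(1-\kappa)}{h}=\omega^2 .
\end{equation*}
The first factor is below $1$ and the second is at most $1$. The last claim follows from $\|\Pi_m\|_m\le1$.
\end{proof}

For the original algorithm, $\beta=\gamma$, the first case always applies and $\omega^2=\zeta(1-\kappa/h)$. This contains both theorems of \citet{HTM15}. For fixed $\kappa>0$ it gives a modulus of order $1-\lambda$ as $\lambda\to1$, in place of $\sqrt{1-\lambda}$.

When $\beta=\gamma$ and $\kappa=0$ we have $\omega=\sqrt\zeta$, and we will see that this is optimal for the $m$-norm. It nevertheless overstates the rate at which the projected operator contracts.

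\begin{Theorem}\label{thm:radius}
Suppose $r<1$. Let
\begin{equation*}
\eta=\begin{cases}
\dfrac{(1-\lambda)r}{1-\lambda r} & \text{if } 2h\ge1-a,\\[2.5ex]
\dfrac{b}{2\big(\sqrt{h(1-h)(1-a^2)}-ah\big)} & \text{otherwise.}
\end{cases}
\end{equation*}
Then $\omega/2\le\eta\le\omega$, and $\eta<\omega$ whenever $\lambda>0$ and $r<1-\kappa$. For every problem in $\M_\kappa$, the operator $\Pi_m\TL$ is an $\eta$-contraction in a norm $\|\cdot\|_*$ with $\|v\|_m\le\|v\|_*\le4\|v\|_m$. Moreover, for every $v$ in the feature space and every $k\ge1$,
\begin{equation}\label{eq:iterates}
\|(\Pi_m\TL)^kv-\hat V\|_m\le2\eta^k\,\|v-\hat V\|_m .
\end{equation}
\end{Theorem}

\begin{proof}
We bound the numerical radius of $Q$. In the setting of Lemma \ref{lem:main}, expanding the square shows that $X/|X|^2$ lies at distance $1/(2H)$ from $\nu/(2H)$. Therefore
\begin{equation}\label{eq:g}
\frac{\ip v{Qv}_m}{\|v\|_m^2}=\frac{\ip XY}{|X|^2}\le\frac{\ip Y\nu+|Y|}{2H}\le g(\xi),\qquad g\doteq\frac{H-K+L}{2H}.
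\end{equation}

We claim that $\max g=\eta$. Write
\begin{equation*}
g(\xi)=\frac{b}{2\sqrt h}\cdot\frac{G(\xi)}{1-a\xi},\qquad G(\xi)=\sqrt h\,\xi+\sqrt{1-(1-h)\xi^2},
\end{equation*}
and let $c$ be the maximum of $G(\xi)/(1-a\xi)$ on $[-1,1]$. The concave function $G(\xi)-\frac{2\sqrt h}{1-a}(1-a\xi)$ vanishes at $\xi=1$, where its derivative is $(2h-1+a)/(\sqrt h(1-a))$. If $2h\ge1-a$, this function is nonpositive on $[-1,1]$, so $c=2\sqrt h/(1-a)$, as claimed.

Otherwise $c$ is not attained at $\xi=1$, and it is not attained at $\xi=-1$ because $G(-1)=0$. The concave function $G(\xi)+ca\xi$ thus has an interior maximum equal to $c$. This is also its maximum over the larger interval $(1-h)\xi^2\le1$, which we evaluate by Cauchy--Schwarz:
\begin{equation*}
c^2=1+\frac{(\sqrt h+ca)^2}{1-h}\quad\Longrightarrow\quad\frac1c=\sqrt{(1-h)(1-a^2)}-a\sqrt h .
\end{equation*}
This proves the claim.

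We have $g\le L/H$, with equality only at $\xi=1$, and $g\ge L/(2H)$ on $[0,1]$. Hence $\omega/2\le\eta\le\omega$. If $\lambda>0$ and $r<1-\kappa$, then $\xi=1$ does not maximize $L/H$, so $\eta<\omega$.

Since $Q$ has nonnegative entries, every complex vector $v$ satisfies $|\ip{\bar v}{Qv}_m|\le\ip{|v|}{Q|v|}_m\le\eta\|v\|_m^2$, where $|v|$ is taken entrywise. So $Q$ has numerical radius at most $\eta$, and so does $A=\Pi_mQ\Pi_m$. Berger's power inequality \citep[see][]{Pearcy66} states that if an operator $A$ on a complex Hilbert space has numerical radius at most $\eta$, then $A^k$ has numerical radius at most $\eta^k$. The norm is at most twice the numerical radius, so $\|A^k\|_m\le2\eta^k$. This gives \eqref{eq:iterates}.

Finally, $(\Pi_mQ)^k=A^{k-1}\Pi_mQ$ has norm at most $2\eta^{k-1}\omega\le4\eta^k$. The norm
\begin{equation*}
\|v\|_*=\sup_{k\ge0}\ \eta^{-k}\|(\Pi_mQ)^kv\|_m
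\end{equation*}
therefore obeys the stated bounds, and $\|\Pi_mQv\|_*\le\eta\|v\|_*$ by construction.
\end{proof}

Take $\beta=\gamma$ and $\kappa=0$, so that nothing is assumed about the policies. Then $\eta<\sqrt\zeta$ for every $\lambda\in(0,1)$, and $\eta/\sqrt\zeta\to1/2$ as $\lambda\to1$. For $\lambda\le1/(2-\sqrt\gamma)$ we get
\begin{equation*}
\eta=\frac{(1-\lambda)\sqrt\gamma}{1-\lambda\sqrt\gamma},
\end{equation*}
which is the on-policy modulus $\zeta$ with $\sqrt\gamma$ in place of $\gamma$.

We turn to the error of the fixed point. The usual Pythagorean argument, used by \citet{HTMM16} for $\lambda=0$, converts Theorem \ref{thm:norm} into the approximation factor $(1-\omega^2)^{-1/2}$. The optimal factor is instead governed by the largest angle through which $I-Q$ turns a vector, the operator angle of \citet{Gustafson68}. To compute it we need a form of the classical problem of the largest viewing angle. \citet{FRV24} give related formulas, and we include a short proof.

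\begin{Lemma}\label{lem:angle}
Let $H,K>0$ and $B\ge0$ be any numbers, and let $L=\sqrt{B^2+(H-K)^2}$. The maximum over $x\in\R$ of the angle between $(x,H)$ and $(x-B,K)$ is attained, and equals
\begin{equation*}
2\arctan\frac{L+B}{(\sqrt H+\sqrt K)^2}.
\end{equation*}
\end{Lemma}

\begin{proof}
The case $L=0$ is trivial, so assume $L>0$. Let $\psi_1=\arctan(x/H)$, $\psi_2=\arctan((x-B)/K)$, $\psi=\psi_1-\psi_2$ and $\sigma=\psi_1+\psi_2$. The angle is $|\psi|$. It tends to $0$ as $|x|\to\infty$, so it is maximized at a stationary point of $\psi$. At any stationary point, $H=D\cos^2\psi_1$ and $K=D\cos^2\psi_2$ for a common $D>0$. Using $B=H\tan\psi_1-K\tan\psi_2$, we obtain
\begin{equation*}
B=D\cos\sigma\sin\psi,\quad K-H=D\sin\sigma\sin\psi,\quad(\sqrt H+\sqrt K)^2=D(1+\cos\sigma)(1+\cos\psi).
\end{equation*}
Thus $L=D|\sin\psi|$ and $\tan(|\psi|/2)=(L+B\,\mathrm{sign}\,\psi)/(\sqrt H+\sqrt K)^2$. This settles the case $B=0$. If $B>0$, then $\psi>0$ at $x=B$, so some stationary point has $\psi>0$.
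\end{proof}

\begin{Theorem}\label{thm:error}
Suppose $r<1$. Every problem in $\M_\kappa$ satisfies
\begin{equation*}
\|\hat V-V^\pi\|_m\le C\,\|\Pi_mV^\pi-V^\pi\|_m,\qquad C=\frac{1+t^2}{1-t^2},
\end{equation*}
where
\begin{equation*}
t=\frac{(1-\lambda)r}{\sqrt h}\ \max_{0\le\xi\le1}\ \frac{\sqrt{1-\xi^2}+\sqrt{1-(1-h)\xi^2}}{\big(\sqrt{1-\lambda r\xi}+\sqrt{1-r\xi}\big)^2}<1 .
\end{equation*}
Moreover, $C\le(1-\omega^2)^{-1/2}$, with equality if and only if $\lambda\kappa=0$. In particular, for $\kappa=0$ we have $C=\sqrt{(\beta-\lambda\gamma^2)/(\beta-\gamma^2)}$.
\end{Theorem}

\begin{proof}
The number $t$ is the maximum of $(L+B)/(\sqrt H+\sqrt K)^2$ over $[0,1]$. It is also the maximum over $[-1,1]$, since the numerator is even and the denominator is decreasing. Let $\Psi=2\arctan t$. By Lemma \ref{lem:angle}, $\Psi$ is the largest angle between $X$ and $X-Y$ over the planar pairs
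\begin{equation}\label{eq:planar}
X=(x,\ H(\xi)),\qquad Y=(B(\xi),\ H(\xi)-K(\xi)),\qquad x\in\R,\ \ \xi\in[0,1].
\end{equation}
These pairs satisfy $|Y|=L\le\omega H\le\omega|X|$, so $\Psi\le\arcsin\omega$. Hence $t<1$ and $C=1/\cos\Psi\le(1-\omega^2)^{-1/2}$.

Equality holds exactly when some pair has $|Y|=\omega|X|$ and $Y\perp X-Y$. This means that $x=0$, that $\xi$ maximizes $L/H$, and that
\begin{equation*}
h\xi(1-r\xi)-b(1-\xi^2)=0 .
\end{equation*}
If $\lambda\kappa=0$, then $h=1-\lambda$ and $\xi=r$ meets these conditions. If $\lambda\kappa>0$, we must take $\xi=\xi^*$. The left side then equals $h(1-r)$ if $\xi^*=1$, and $\kappa\xi^*(1-a\xi^*)$ otherwise. Both are positive.

Next we show that, for any problem in $\M_\kappa$ and any $v\ne0$, the $m$-angle between $v$ and $v-Qv$ is at most $\Psi$. We may assume $Qv\ne0$ and take $X,Y,\nu$ from Lemma \ref{lem:main}. If $X$ and $X-Y$ are parallel, the angle is zero because $H,K>0$. Otherwise, project $\nu$ onto the plane that they span and normalize it. The components of $X$ and $X-Y$ along this unit vector are $pH$ and $pK$ for some $p\ge1$. The remaining component of $Y$ has length $B'=\sqrt{|Y|^2-p^2(H-K)^2}\le B$. By Lemma \ref{lem:angle}, the tangent of half the angle is at most
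\begin{equation*}
\frac{|Y|+B'}{p(\sqrt H+\sqrt K)^2}\le\frac{L+B}{(\sqrt H+\sqrt K)^2}\le t .
\end{equation*}

Now let $\delta=V^\pi-\hat V$, which we may assume is nonzero, and let $u=\delta-Q\delta\neq0$. By \eqref{eq:T}, $u=\TL\hat V-\hat V$, so
\begin{equation}\label{eq:orth}
\Pi_m(\delta-Q\delta)=0 .
\end{equation}
Therefore
\begin{equation*}
\|u\|_m\|\delta\|_m\cos\Psi\le\ip u\delta_m=\ip u{V^\pi-\Pi_mV^\pi}_m\le\|u\|_m\,\|V^\pi-\Pi_mV^\pi\|_m. \qedhere
\end{equation*}
\end{proof}

The weights $m$ are a by-product of the algorithm, while $d$ records the states that the user visits and cares about. If the error is measured with $d$, no amplification remains.

\begin{Theorem}\label{thm:behavior}
If $\beta\ge\gamma^2$, then for every $\lambda\in[0,1)$ and every problem, the fixed point $\hat V$ exists, is unique, and satisfies
\begin{equation*}
\|\hat V-V^\pi\|_d\le\|\Pi_mV^\pi-V^\pi\|_m .
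\end{equation*}
\end{Theorem}

\begin{proof}
Existence and uniqueness follow from Theorem \ref{thm:norm} with $\kappa=\min_sd(s)/f(s)>0$. By \eqref{eq:jensen} and the convexity of the square, every $v$ satisfies
\begin{equation*}
\|Qv\|_f^2\le(1-\lambda)\|v\|_{f-d}^2+\lambda\|Qv\|_{f-d}^2 .
\end{equation*}
Since $f-\lambda(f-d)=m$ and $(1-\lambda)(f-d)=m-d$, this is
\begin{equation}\label{eq:dissip}
\|Qv\|_m^2\le\|v\|_m^2-\|v\|_d^2 .
\end{equation}
(For $\beta=\gamma$, this inequality is contained in the proofs of \citealt{HTM15}.) Let $\delta=V^\pi-\hat V$ and $\varepsilon=\|\Pi_mV^\pi-V^\pi\|_m$. Then
\begin{equation*}
\|\delta\|_m^2=\varepsilon^2+\|\Pi_m\delta\|_m^2\overset{(a)}{=}\varepsilon^2+\|\Pi_mQ\delta\|_m^2\overset{(b)}{\le}\varepsilon^2+\|\delta\|_m^2-\|\delta\|_d^2,
\end{equation*}
where (a) is \eqref{eq:orth} and (b) uses \eqref{eq:dissip}. Cancelling $\|\delta\|_m^2$ completes the proof.
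\end{proof}

The earlier bound of this kind \citep[Corollary 1]{HTMM16} covers $\lambda=0$ and has the constant $(\gamma(1-r^2))^{-1/2}$, which is unbounded as $r\to1$. We can also remove the emphatic norm from the right-hand side.

\begin{corollary}\label{cor:behavior}
Let $\beta\ge\gamma^2$ and $i\equiv1$. Every problem satisfies
\begin{equation*}
\|\hat V-V^\pi\|_{d_\mu}\le\sqrt{\frac{1-\lambda\beta}{1-\beta}}\ \min_\theta\|\Phi\T\theta-V^\pi\|_\infty ,
\end{equation*}
and every problem in $\M_\kappa$ with $\kappa>0$ satisfies
\begin{equation*}
\|\hat V-V^\pi\|_{d_\mu}\le\sqrt{h/\kappa}\ \min_\theta\|\Phi\T\theta-V^\pi\|_{d_\mu}.
\end{equation*}
\end{corollary}

\begin{proof}
By \eqref{eq:weights}, $\sum_sm(s)=(1-\lambda\beta)/(1-\beta)$ and $m\le(h/\kappa)d_\mu$. Apply Theorem \ref{thm:behavior}.
\end{proof}

It remains to prove the lower bounds. They all come from the following chain, which lengthens the two-state example of \citet{HTM15}.

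\paragraph{Example}
Fix $0<\kappa<1-\beta$ and $N\ge2$, and let $q=\beta/(1-\kappa)<1$, so that $r=\gamma/\sqrt q$. We do not assume $r<1$. The states and the actions are both $0,\dots,N$, and action $j$ always leads to state $j$. The target policy moves from $s$ to $\min\{s+1,N\}$. Put
\begin{equation*}
f(s)=q^s\ \ (s<N),\qquad f(N)=\frac{q^N}{1-q},\qquad d(0)=1,\qquad d(s)=\kappa f(s)\ \ (s\ge1).
\end{equation*}
Substitution shows that $f\T=d\T+\beta f\T P$. In every state, the behavior policy takes action $j$ with probability proportional to $d(j)$. With $i\equiv1$, this realizes $d$ and $f$ up to a common factor, which affects none of the ratios below. The problem has $\min_sd(s)/f(s)=\kappa$, $m(0)=1$, and $m(s)=hf(s)$ for $s\ge1$.

Given $\xi\in[0,1)$ and $x\in\R$, let $\nu_s=\sqrt{1-\xi^2}\,\xi^{s-1}$ for $s\ge1$, so that $\sum_{s\ge1}\nu_s^2=1$. Define
\begin{equation*}
z(s)=(1-\lambda)\nu_sq^{-s/2}\ \ (1\le s<N),\qquad z(N)=0,\qquad y=\gamma Pz,\qquad v=\frac{z-\lambda y}{1-\lambda}.
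\end{equation*}
The vector $y$ does not depend on $z(0)$, and we choose $z(0)$ so that $v(0)=x$. Since $(1-\lambda)v=(I-\lambda\gamma P)z$, we have $y=Qv$. Moreover, $y(0)=B$, and
\begin{equation*}
\sqrt{m(s)}\,v(s)=H\nu_s,\qquad\sqrt{m(s)}\,y(s)=(H-K)\nu_s\qquad(1\le s\le N-2).
\end{equation*}
At the last two states, $y(N-1)=y(N)=v(N)=0$ and $\sqrt{m(N-1)}\,v(N-1)=\sqrt h\,\nu_{N-1}$, which tends to $0$ as $N\to\infty$. We conclude:
\begin{itemize}
\item[($\star$)] For every planar pair \eqref{eq:planar} with $\xi<1$, the Gram matrix of $(X,Y)$ is a limit of Gram matrices of pairs $(v,Qv)$ from problems in $\M_\kappa$.
\end{itemize}
This also holds for $\kappa=0$, because $\M_0$ contains every problem and \eqref{eq:planar} is continuous in $\kappa$.

\begin{Theorem}\label{thm:tight}
Fix $\gamma,\beta\in(0,1)$, $\lambda\in[0,1)$ and $\kappa\in[0,1-\beta)$. The following hold over the class $\M_\kappa$.
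\begin{enumerate}
\item If $r<1$, the constants $\omega$ in Theorem \ref{thm:norm} and $C$ in Theorem \ref{thm:error} cannot be decreased.
\item If $r<1$ and $\eta'<\eta$, there is a problem with one feature for which $\Pi_m\TL$ is not an $\eta'$-contraction in any norm.
\item If $r>1$, there is a problem with one feature for which $\Pi_mQ$ has an eigenvalue larger than $1$ and the mean dynamics of ETD($\lambda,\beta$) are unstable. If $r=1$, no modulus below $1$ is valid for the whole class, whatever norms are used.
\item If $\beta\ge\gamma^2$, the constant $1$ in Theorem \ref{thm:behavior} is attained. If also $\kappa>0$, the constant $\sqrt{h/\kappa}$ in Corollary \ref{cor:behavior} is optimal up to a factor of $2$.
\end{enumerate}
\end{Theorem}

\begin{proof}
For $r<1$, the functions of $\xi$ whose maxima are $\omega$, $\eta$ and $t$ are continuous and attain those maxima on $[0,1]$. (For $\eta$, note that $g(\xi)\ge g(-\xi)$ when $\xi\ge0$.) So the restriction $\xi<1$ in ($\star$) does not change the suprema.

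\emph{Part 1.} Taking $x=0$ in ($\star$) makes $\|Qv\|_m/\|v\|_m$ arbitrarily close to $\omega$. If the features span $v$ and $Qv$, then $\Pi_mQv=Qv$, so $\omega$ is optimal.

By ($\star$) and Lemma \ref{lem:angle}, we can also make the angle $\psi$ between $v$ and $u=v-Qv$ arbitrarily close to $\Psi$. Choose $R=(I-\gamma P)v$, so that $V^\pi=v$, and use the single feature $\varphi=v-\ip vu_m\,u/\|u\|_m^2$. Then $\TL0=u$ is orthogonal to $\varphi$, so $\hat V=0$. On the other hand, $\Pi_mV^\pi=\varphi$ and $\|V^\pi-\varphi\|_m=\|v\|_m\cos\psi$. The ratio of the two errors is $1/\cos\psi$, which approaches $C$.

\emph{Part 2.} With $v$ as the only feature, $\ip v{Qv}_m/\|v\|_m^2$ is an eigenvalue of $\Pi_mQ$. It is therefore a lower bound on the modulus in every norm. In \eqref{eq:planar}, choose $x$ so that $X$ is a positive multiple of $(0,1)+Y/|Y|$. Then both inequalities in \eqref{eq:g} are equalities, and by ($\star$) the eigenvalue can be made arbitrarily close to $\max g=\eta$.

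\emph{Part 3.} For $x=0$ we have $\ip XY/|X|^2=1-K/H$. If $r>1$, choose $\xi<1$ slightly above $1/r$, so that $K<0<H$. By ($\star$), some problem has a vector $v$ with $\ip v{Qv}_m>\|v\|_m^2$. Use $v$ as the only feature. The eigenvalue above then exceeds $1$, and the mean update is an affine function of $\theta$ with positive slope $\ip v{Qv-v}_m$. If $r=1$, then $1-K/H\to1$ as $\xi\to1$.

\emph{Part 4.} In the chain, let $V^\pi$ be the indicator of state $0$ and let the feature be the indicator of state $1$. Then $QV^\pi=0$ and $\hat V=\Pi_mV^\pi=0$. Since $d(0)=m(0)$, Theorem \ref{thm:behavior} holds with equality.

For the second claim, take $N=2$ and $V^\pi=v=(\sqrt h,\,q^{-1/2},\,0)$. Then $u=v-Qv=(\sqrt h-b,\,q^{-1/2},\,0)$, and $\ip uv_m=2h-b\sqrt h$, which is positive by Theorem \ref{thm:norm}. Let the feature space be $\{\varphi:\ip u\varphi_m=0\}$. As in Part 1, $\hat V=0$, so the error is $\|v\|_d\ge\sqrt h$. The $d$-distance from $v$ to the feature space is
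\begin{equation*}
\frac{\ip uv_m}{\|mu/d\|_d}\le\frac{2h}{h/\sqrt\kappa}=2\sqrt\kappa ,
\end{equation*}
where we kept only the contribution of state $1$ to the denominator. The ratio is at least $\frac12\sqrt{h/\kappa}$.
\end{proof}

We can now compare with Theorem 2 of \citet{HTMM16}, which states the $m$-norm modulus $\tilde\omega$ given by
\begin{equation*}
\tilde\omega^2=\frac{\gamma^2(1+\lambda\beta)^2(1-\lambda)}{\beta(1+\lambda\gamma)^2(1-\lambda\beta)}\quad(\beta\ge\gamma),\qquad
\tilde\omega^2=\frac{\gamma^2(1-\lambda\beta)(1-\lambda)}{\beta(1-\lambda\gamma)^2}\quad(\beta\le\gamma).
\end{equation*}
Let $\lambda\in(0,1)$ and $\kappa=0$. For $\beta>\gamma$, our value $\omega^2=\gamma^2(1-\lambda)/(\beta-\lambda\gamma^2)$ is strictly smaller, since $\beta-\lambda\gamma^2>\beta(1-\lambda\beta)$ and $1+\lambda\beta>1+\lambda\gamma$.

For $\beta<\gamma$ the stated bound does not hold in general. Indeed, $\tilde\omega$ is the value of $L/H$ at $\xi=\sqrt\beta$. By \eqref{eq:sign}, the ratio is strictly increasing there, because $r=\gamma/\sqrt\beta>\sqrt\beta$. Applying ($\star$) with $x=0$ and a slightly larger $\xi$ violates the bound. For instance, $\gamma=\lambda=0.9$ and $\beta=0.8$ give $\tilde\omega<0.89$, yet $r>1$ and Theorem \ref{thm:tight} provides an unstable problem. The earlier proof expands vectors in an $m$-orthonormal eigenbasis of $P$, and the chain above has no such basis.

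\section{Discussion}
Over the class $\M_\kappa$ with $\kappa<1-\beta$, a common contraction modulus below $1$ exists exactly when $\beta>\gamma^2(1-\kappa)$. This threshold does not involve $\lambda$. Raising $\lambda$ eventually stabilizes any one finite problem, since $Q\to0$, but no $\lambda<1$ makes a decay rate below the threshold safe for the whole class.

\citet{HTM15} read the square root in their modulus as a possible cost of learning off-policy, and asked how the choice of norm bears on this. In the emphatic norm the cost is real: the worst-case approximation factor of ETD($\lambda$) is exactly $(1-\zeta)^{-1/2}$, against the on-policy bound $(1-\zeta^2)^{-1/2}$. In the behavior norm it can be avoided. By Corollary \ref{cor:behavior}, ETD($0,\gamma^2$) has $d_\mu$-error at most $(1-\gamma^2)^{-1/2}$ times the best uniform approximation error, for every behavior policy. This is the constant that the classical analysis gives for on-policy TD($0$).

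Our results concern the operator and its fixed point, with constant $\gamma$, $\lambda$ and $\beta$. They do not address the variance of the stochastic iterates, and the exact constants for state-dependent parameters are left for future work.

\end{document}
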